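# FACETS FROM NODE PARTITIONS FOR THE SYMMETRIC GENERALIZED TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

We study the two polytopes of the symmetric Generalized Traveling Salesman Problem with at least five clusters. Fischetti, Salazar and Toth showed that the subtour elimination constraint of a cut separating two clusters defines a facet of both, provided each shore meets at least three clusters. We extend this theorem to partitions into any number of classes, each meeting at least three clusters, and to every facet with positive right-hand side of a polyhedron of closed walks on the classes. For metric costs, the resulting facets, added to the cluster equations and fan inequalities, give a lower bound within an absolute constant factor of the optimum. The bound from all generalized subtour elimination and comb inequalities can instead be arbitrarily poor. We also give polynomial separation procedures for superclasses of two of the new families.

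---

In the *Generalized Traveling Salesman Problem* (GTSP) the nodes of a graph are divided into clusters, and one seeks a cheapest cycle that meets every cluster. In the version called E-GTSP the cycle must contain exactly one node of each cluster.

The branch-and-cut algorithm of Fischetti, Salazar and Toth (1997) rests on two families of facets, the *Generalized Subtour Elimination Constraints* (GSECs) and the generalized comb inequalities, and on an exact separation algorithm for the former. The facet proofs, which lift inequalities of the classical TSP, are in Fischetti et al. (1995). Feremans et al. (2011) later related the polyhedra of generalized network design problems to the quadratic semiassignment and Boolean quadric polytopes.

For the TSP, facets are often obtained from the polyhedron of closed walks of Cornuéjols et al. (1985), and from the replacement of nodes by node sets; see Naddef and Rinaldi (1993), Queyranne and Wang (1993), and Oswald et al. (2007). The local cuts of Applegate et al. (2001) apply this idea to shrunk graphs. We take the same route, and claim no novelty for the case in which all clusters are single nodes. In GTSP, however, a cluster may be split among many of the shrunk sets. The shrunk problem then retains the choice of which sets to visit, and this gives facets with no TSP counterpart.

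Our main result, Theorem 2.1, concerns partitions in which every class meets at least three clusters. An inequality with positive right-hand side that is valid for the shrunk polyhedron defines a facet of it if and only if it defines a facet of the GTSP polytope, and if and only if it defines a facet of the E-GTSP polytope. For two classes this gives the general case (iii) of Theorem 2.6 in Fischetti et al. (1997). The number three cannot be lowered, and we do not recover those cases of their theorems in which some class meets fewer clusters.

Section 1 fixes the notation. Section 2 proves the main theorem and derives explicit facets. Section 3 addresses separation for a fixed number of classes, and for a family of odd-cycle inequalities. Section 4 shows that, for metric costs, the new facets reduce the integrality gap from unbounded to constant. The constant is large, and we do not claim that the corresponding bound can be computed in polynomial time.

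## 1. BASIC MODEL

Let $G=(N,E)$ be a complete graph whose nodes are partitioned into clusters $C_1,\dots,C_m$, with $m\ge5$. Node $v$ lies in $C_{h(v)}$, and $E^=$ is the set of edges joining different clusters. For $S\subseteq N$, let $\delta(S)$ be the set of edges leaving $S$, $\mu(S)$ the number of clusters contained in $S$, and $\eta(S)$ the number of clusters meeting $S$. We write $x(F)$ for $\sum_{e\in F}x_e$, similarly for other vectors, and $x(A:B)$ for the sum over the edges between $A$ and $B$.

A *tour* is a simple cycle meeting every cluster. An *E-tour* is a tour with exactly one node in each cluster. Let $P$ and $P^=$ be the convex hulls of their edge incidence vectors. The node variables are $y_v:=x(\delta(v))/2$. The points of $P^=$ satisfy
$$x\ge0,\qquad x_e=0\ \ (e\notin E^=),\qquad y(C_h)=1\ \ (h=1,\dots,m).\tag{1.1}$$

By Theorems 2.1 and 2.4 of Fischetti et al. (1997), the equations in (1.1) define the affine hull of $P^=$, and the equations $y(C_h)=1$ with $|C_h|=1$ define that of $P$.

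We recall the inequalities used in that paper. The GSECs are
$$x(\delta(S))\ge2\quad\text{if }\mu(S)\ne0,\ \mu(N\setminus S)\neq0,\tag{1.2}$$
together with $x(\delta(S))\ge2y_u$ for $u\in S$ and $\mu(N\setminus S)\ne0$, and $x(\delta(S))\ge2(y_u+y_v-1)$ for $u\in S$ and $v\notin S$. They can be separated in polynomial time. Under (1.1) they imply the *fan inequalities*
$$x(\{v\}:C_h)\le y_v\quad\text{for }v\notin C_h.\tag{1.3}$$

A comb consists of a handle $H$ and an odd number $t\ge3$ of disjoint teeth $T_j$, with $T_j\cap H$ and $T_j\setminus H$ nonempty. In cut form, the generalized comb inequality is
$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ge1+\sum_{j=1}^t(2y_{a_j}+2y_{b_j}-1),\tag{1.4}$$
where $a_j\in T_j\cap H$ and $b_j\in T_j\setminus H$. The term $y_{a_j}$ or $y_{b_j}$ is replaced by 1 when the corresponding set contains a cluster.

Costs are called *metric* if they are nonnegative and satisfy the triangle inequality on all of $G$. GTSP and E-GTSP then have the same optimal value.

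## 2. POLYHEDRAL RESULTS

### 2.1. Partition Inequalities

Let $\mathcal V=(V_1,\dots,V_p)$ be a partition of $N$ into *classes*. We call it *thick* if $\eta(V_i)\ge3$ for all $i$. A class need not contain a cluster.

A *walk* $\Gamma$ is a cyclic sequence of class indices, called *visits*. Repetitions are allowed, including consecutive ones. A visit $i$ *serves* the clusters that meet $V_i$, and $\Gamma$ is *feasible* if every cluster is served. For each unordered pair $i\neq j$, let $X_{ij}(\Gamma)$ be the number of steps of $\Gamma$ between $i$ and $j$. The *shrunk polyhedron* is
$$Q(\mathcal V):=\operatorname{conv}\{X(\Gamma):\Gamma\text{ feasible}\}+\mathbb R_+^{\binom p2}.$$
It is full-dimensional. It is a polyhedron because a set of nonnegative integer vectors has finitely many minimal elements.

For a vector $a$ indexed by pairs of classes, put $a_{ii}:=0$ and $\hat a_{uv}:=a_{ij}$ for $u\in V_i$, $v\in V_j$. Listing the classes along a tour gives a feasible walk. Hence, if $aX\ge\beta$ is valid for $Q(\mathcal V)$, the *partition inequality*
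$$\hat a x=\sum_{i<j}a_{ij}\,x(V_i:V_j)\ge\beta\tag{2.1}$$
is valid for $P$ and $P^=$. A walk or tour attaining equality is called *tight*.

**Theorem 2.1.** *Let $\mathcal V$ be thick, and let $aX\ge\beta$ be valid for $Q(\mathcal V)$, with $\beta>0$. The following are equivalent:*

(i) *$aX\ge\beta$ defines a facet of $Q(\mathcal V)$;*

(ii) *(2.1) defines a facet of $P^=$;*

(iii) *(2.1) defines a facet of $P$.*

For two classes, each containing a cluster, $Q(\mathcal V)=\{X_{12}\ge2\}$ and we obtain (1.2). If $S$ is the union of two clusters, each with at least two nodes, then (1.2) is not a facet of $P^=$ (Fischetti et al. 1997, Corollary 2.1). Thus the assumption $\eta(V_i)\ge2$ would not suffice.

We need two lemmas.

**Lemma 2.1.** *Let $\mathcal V$ be thick. If $\hat B_{uv}=\sigma_{h(u)}+\sigma_{h(v)}$ on $E^=$ for some numbers $\sigma_h$, then $B=0$.*

**Proof.** Every node forms a triangle of $E^=$ with two other nodes of its class. Since $\hat B$ vanishes on these triangles, $\sigma=0$. Any two classes are joined by an edge of $E^=$, so $B=0$. ∎

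To *reduce* a feasible walk with two marked consecutive visits, we delete unmarked visits one at a time for as long as feasibility is preserved. Afterwards each unmarked visit has a *private* cluster, served by no other visit.

A feasible walk is *realizable* if its visits can be assigned distinct clusters that they serve. In that case, assign each remaining cluster to any visit serving it. For each cluster take a node in the class of its visit, and list the nodes visit by visit, in any order within a visit. This gives an E-tour with $x(V_i:V_j)=X_{ij}(\Gamma)$.

**Lemma 2.2.** *Under condition (i) of Theorem 2.1, $a$ is nonnegative and satisfies the triangle inequality. Moreover, let $i,j$ be indices, possibly equal. Given a nonempty sequence of nodes of $V_i$ and one of nodes of $V_j$, all in distinct clusters, some tight E-tour contains the first sequence immediately followed by the second.*

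**Proof.** Validity gives $a\ge0$ and $a\ne0$. The facet is
$$F=\operatorname{conv}\{X(\Gamma):\Gamma\text{ tight}\}+\operatorname{cone}\{e_{ij}:a_{ij}=0\},\tag{2.2}$$
where the $e_{ij}$ are unit vectors. Since $\beta>0$, no equation $X_{ij}=0$ holds on $F$. So if $a_{ij}>0$, some tight walk has consecutive visits $i,j$. Inserting $k$ between them preserves feasibility, whence $a_{ij}\le a_{ik}+a_{kj}$.

It follows that each $i$ has some $a_{ik}>0$, and therefore occurs in a tight walk. If $a_{ij}=0$, we can replace this visit by $i,j,i$. Thus for all $i,j$ some tight walk has consecutive visits $i,j$.

Mark these visits and reduce the walk. It stays tight by the triangle inequality. The private clusters of the unmarked visits do not meet $V_i\cup V_j$. We can therefore realize the walk so that the first sequence ends visit $i$ and the second begins visit $j$. ∎

**Proof of Theorem 2.1.** *(i) implies (ii).* Suppose $bx$ is constant on the tight E-tours. We show in four steps that
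$$b_{uv}=\lambda\hat a_{uv}+\sigma_{h(u)}+\sigma_{h(v)}\quad\text{on }E^=\tag{2.3}$$
for some $\lambda$ and $\sigma$.

*Step 1. If $u,u'\in V_i$ lie in distinct clusters $C,C'$, then $f(v):=b_{vu}-b_{vu'}$ is constant on $N\setminus(C\cup C')$.*

If a tight E-tour contains consecutive nodes $v,u,u',w$, exchanging $u$ and $u'$ gives $f(v)=f(w)$. Fix $w\in V_i$ in a third cluster $C''$. By Lemma 2.2, $f(v)=f(w)$ for every $v\notin C\cup C'\cup C''$.

For $v\in C''$, take a tight E-tour containing $v,u,u'$ consecutively. The next node $w'$ lies in a fourth cluster, so $f(v)=f(w')=f(w)$. Denote the constant by $D(u,u')$.

*Step 2. There are numbers $\pi_u$ and a vector $B$ such that $b_{uv}=\pi_u+\pi_v+\hat B_{uv}$ on $E^=$.*

For $u,w,w'\in V_i$ in three distinct clusters, set
$$\pi_u:=\tfrac12(b_{uw}+b_{uw'}-b_{ww'})=\tfrac12\bigl(b_{uw}+D(u,w)\bigr).$$
This value does not depend on $w'$ when $w$ is fixed, nor, by symmetry, on $w$ when $w'$ is fixed. The admissible pairs $\{w,w'\}$ are the edges of a connected complete multipartite graph, so $\pi_u$ is well defined. Since $D(w,u)=-D(u,w)$,
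$$\pi_u+\pi_w=b_{uw},\qquad \pi_u-\pi_w=D(u,w).$$

Let $b'_{uv}:=b_{uv}-\pi_u-\pi_v$. Then $b'$ vanishes inside each class. Also, $b'_{vu}=b'_{vu'}$ whenever $u,u'\in V_i$ and $v,u,u'$ lie in three distinct clusters. If $u,u'\in V_i\setminus C_{h(v)}$ share a cluster, the same equality follows by comparing both with a node of $V_i$ outside $C_{h(u)}\cup C_{h(v)}$.

For $i\ne j$, the edges of $E^=$ between $V_i$ and $V_j$ form a connected bipartite graph, by thickness. Adjacent edges of this graph have the same value of $b'$, so all have a common value $B_{ij}$.

*Step 3. The function $\pi$ is constant on each cluster.*

Let $u\in V_i$ and $\bar u\in V_j$ be distinct nodes of one cluster. Choose $w\in V_i$ and $w'\in V_j$ in two further, distinct clusters. By Lemma 2.2, some tight E-tour contains consecutive nodes
$$w,\ u,\ w'.\tag{2.4}$$
Replacing $u$ by $\bar u$ leaves the number of edges between any two classes unchanged. As $bx=\hat Bx+2\sum_v\pi_vy_v$, we get $\pi_u=\pi_{\bar u}$.

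Consequently $BX(\Gamma)$ has the same value $\gamma$ on all realizable tight walks.

*Step 4. $BX(\Gamma)=\gamma$ for every tight walk $\Gamma$.*

We use induction on the number of visits. If no visit can be deleted without losing feasibility, every visit has a private cluster and $\Gamma$ is realizable.

Otherwise, deleting some visit $k$ leaves a feasible walk $\Gamma'$. This walk is tight, and it has at least two visits because $\beta>0$. Let $i,j$ be the neighbors of $k$ in $\Gamma$, so that $a_{ik}+a_{kj}=a_{ij}$. By induction, it suffices to prove
$$B_{ik}+B_{kj}=B_{ij}.\tag{2.5}$$

Mark $i,j$ in $\Gamma'$ and reduce it to $\Gamma_0$. Insert $k$ between the marked visits to obtain $\Gamma_1$. Both walks are tight, so (2.5) follows if both are realizable.

Assign to each unmarked visit of $\Gamma_0$ a cluster private to it in $\Gamma_0$. Assign to $k$ any cluster it serves. If that cluster was already assigned to a visit $l$, give $l$ another cluster that it serves; this cluster is not private to any other visit. At this point at most one assigned cluster is served by $i$ or $j$. Each of these two visits serves at least three clusters, so they can receive two distinct unassigned ones. This assignment works for both $\Gamma_0$ and $\Gamma_1$, and Step 4 is proved.

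If $a_{ij}=0$, replacing a visit $i$ by $i,j,i$ in a tight walk now shows that $B_{ij}=0$. By (2.2), $BX=\gamma$ holds on $F$. Hence $B=\lambda a$, which proves (2.3).

The face of $P^=$ defined by (2.1) is nonempty by Lemma 2.2. It is proper by Lemma 2.1 and the description of the affine hull. By (2.3) it is a facet.

*(i) implies (iii).* Let $bx$ be constant on the tight tours. Then (2.3) holds, and after subtracting $\lambda\hat a$ we may assume $\lambda=0$. Take distinct $u,\bar u\in C_h$ and the E-tour (2.4), and let $z$ be the node following $w'$.

Inserting $\bar u$ between $u$ and $w'$ gives a tight tour, so $b_{u\bar u}=0$. Inserting it between $w'$ and $z$ also gives a tight tour, so $\sigma_h=0$. Thus $bx$ is a combination of the functions $y(C_h)$ with $|C_h|=1$. The face is proper because some E-tour is not tight, and hence it is a facet.

*Each of (ii) and (iii) implies (i).* The face of $Q(\mathcal V)$ is nonempty and proper. If $BX=\gamma$ holds on it, then $\hat Bx=\gamma$ holds on all tight tours. The facet property gives (2.3) for $b=\hat B$. By Lemma 2.1, $B=\lambda a$. ∎

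### 2.2. Some Classes of Facets

If every class contains a cluster, $Q(\mathcal V)$ is the graphical traveling salesman polyhedron on $p$ nodes. Naddef and Rinaldi (1993) showed that every facet of the symmetric TSP polytope, other than nonnegativity, has a representation that defines a facet of this polyhedron. All these facets therefore carry over.

**Corollary 2.1.** *Let $\mathcal V$ be thick, with a cluster contained in each class. Every facet of the graphical traveling salesman polyhedron on $p$ nodes, other than nonnegativity, gives a facet (2.1) of $P$ and $P^=$, however the remaining clusters are split.*

We next derive facets from set covering. For the transfer of inequalities between combinatorial problems in general, see Borndörfer and Weismantel (2001).

Let $(S_0,S_1,\dots,S_p)$ be a thick partition in which no class meets all clusters. Call $Z\subseteq\{1,\dots,p\}$ a *cover* if every cluster meets $S_0$ or some $S_i$ with $i\in Z$. Given weights $\alpha_1,\dots,\alpha_p>0$, let $\tau>0$ be the minimum weight of a cover.

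**Theorem 2.2.** *Under these assumptions, the inequality*
$$\sum_{i=1}^p\alpha_i\,x(\delta(S_i))\ge2\tau\tag{2.6}$$
*is valid for $P$. It defines a facet of $P$, or equivalently of $P^=$, if and only if*

(a) *the incidence vectors of the minimum-weight covers span $\mathbb R^p$, and*

(b) *every two indices lie together in some minimum-weight cover.*

**Proof.** Here $a_{0i}=\alpha_i$ and $a_{ij}=\alpha_i+\alpha_j$. Put $d_i:=\sum_{j\ne i}X_{ij}$, where $j=0$ is included. A feasible walk visits at least two classes, and its nonzero indices form a cover $Z$. Hence $aX=\sum_i\alpha_id_i\ge2\alpha(Z)\ge2\tau$. Equality means that $Z$ has minimum weight and $d$ is twice its incidence vector. Since $a>0$, the face is the convex hull of the tight walks.

If (a) fails, a nonzero equation $\sum_i g_id_i=0$ holds on the face. If (b) fails, some equation $X_{ij}=0$ does. In either case the face is not a facet.

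Now assume (a) and (b), and let $BX=\gamma$ on the face. For each minimum-weight cover $Z=\{i_1,\dots,i_t\}$, the walk $(0,i_1,0,i_2,\dots,0,i_t)$ is tight, so $2\sum_{i\in Z}B_{0i}=\gamma$. By (a), $B_{0i}=\gamma\alpha_i/(2\tau)$. By (b), any two indices $i,j$ can be taken as $i_1,i_2$. Deleting the visit 0 between them gives $B_{ij}=B_{0i}+B_{0j}$. Thus $B$ is a multiple of $a$, and Theorem 2.1 applies. ∎

**Corollary 2.2.** *Let $(S_0,\dots,S_p)$ be thick. Let $\mathcal I$ be the family of the sets $\{i:C\cap S_i\ne\emptyset\}$, where $C$ ranges over the clusters disjoint from $S_0$. The following inequalities define facets of $P$ and $P^=$.*

(i) *If $\mathcal I$ consists of all $s$-subsets of $\{1,\dots,p\}$, with $2\le s<p$:*
$$\sum_{i=1}^p x(\delta(S_i))\ge2(p-s+1).\tag{2.7}$$

(ii) *If $p\ge3$ is odd and $\mathcal I$ consists of the pairs $\{i,i+1\}$, taken modulo $p$:*
$$\sum_{i=1}^p x(\delta(S_i))\ge p+1.\tag{2.8}$$

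**Proof.** In both cases no class meets all clusters. In (i), the minimum covers are all the $(p-s+1)$-subsets, and (a) and (b) are immediate.

In (ii), the sets $Z_i=\{i,i+1,i+3,\dots,i+p-2\}$ are minimum covers. The sum of their incidence vectors is a multiple of $\mathbf 1$, and those of $Z_i$ and $Z_{i+1}$ add up to $\mathbf 1+e_{i+1}$. This gives (a). For any two indices, one is at odd clockwise distance from the other, which gives (b). ∎

## 3. SEPARATION ALGORITHMS

In this section $x^*$ is a given rational point. We use the polynomial equivalence of optimization and separation for rational polyhedra (Grötschel et al. 1988).

### 3.1. Partition Inequalities with a Fixed Number of Classes

For the TSP, Carr (2004) separates lifted inequalities by enumerating a few nodes and solving a linear program for each choice. The same idea applies here with clusters in place of nodes.

**Theorem 3.1.** *For each fixed $p$, there is a polynomial algorithm that finds a violated valid inequality for $P$ whenever $x^*\ge0$ violates a partition inequality with at most $p$ classes. The inequality returned may have more classes.*

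**Proof.** For a set $K$ of at most $2^p$ clusters, let $Q_K\subseteq\mathbb R^E$ be the shrunk polyhedron of the partition into single nodes, where only the clusters in $K$ must be served. Then $P\subseteq Q_K$.

A linear objective with a negative coefficient is unbounded over $Q_K$. A nonnegative one is minimized by computing shortest paths and trying every order of $K$ and every choice of one node per cluster of $K$. The vertices of $Q_K$ are integer vectors with entries at most $|K|$. We can therefore separate $x^*$ from all the $Q_K$ in polynomial time.

Suppose $x^*$ violates (2.1) for a partition with at most $p$ classes. For each index set of the form $\{i:C\cap V_i\ne\emptyset\}$, put one such cluster $C$ in $K$. Every closed walk in $G$ that serves $K$ gives a feasible walk on the classes. Thus (2.1) is valid for $Q_K$, and $x^*\notin Q_K$. ∎

### 3.2. Odd-Cycle Inequalities

We call (2.8) an *odd-cycle inequality* whenever $p$ is odd, each $S_i$ is disjoint from some cluster, and each $S_i\cup S_{i+1}$ contains a cluster, with indices modulo $p$. The sets may overlap, and $p$ is unbounded.

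A tour meets at least $(p+1)/2$ of these sets and must leave each one that it meets, so the inequality is valid. The family contains the GSECs (1.2), for $p=1$, and the facets of Corollary 2.2(ii).

**Theorem 3.2.** *Let $x^*$ satisfy (1.1) and (1.2).*

(i) *If every cluster has at most $s$ nodes, a most violated odd-cycle inequality, if one exists, can be found with at most $4^sm^3$ maximum flow computations and $O(8^sm^3)$ further operations.*

(ii) *For arbitrary cluster sizes, a violated valid inequality for $P^=$ can be found in polynomial time whenever an odd-cycle inequality is violated.*

**Proof.** Let $R$ be the polytope defined by (1.1) and (1.2). If $x\in R$ and $S$ is disjoint from some cluster, then
$$x(\delta(S))\ge2y(C\cap S)\quad\text{for every cluster }C.\tag{3.1}$$
Indeed, when $C$ meets $S$ we have $2\le x(\delta(S\cup C))\le x(\delta(S))+2y(C\setminus S)$.

(i) We reduce the problem to a shortest odd closed walk, as is usual for odd-cycle constraints (see Gerards and Schrijver 1986). Form a digraph, with loops, on the pairs $(h,A)$ with $A\subseteq C_h$. The arc from $(h,A)$ to $(h',A')$ has length
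$$\min_S x^*(\delta(S))-y^*(C_h\setminus A)-y^*(A'),$$
where $S$ contains $(C_h\setminus A)\cup A'$ and is disjoint from some cluster. The arc is omitted if there is no such $S$. Each length requires at most $m$ minimum cuts, and is nonnegative by (3.1).

Consider a closed walk through $(h_1,A_1),\dots,(h_p,A_p)$, with $p$ odd. Let $S_i$ attain the minimum for the arc entering $(h_i,A_i)$. Then $C_{h_i}\subseteq S_i\cup S_{i+1}$, and the length of the walk is $\sum_i x^*(\delta(S_i))-p$.

Conversely, given an odd-cycle inequality with $C_{h_i}\subseteq S_i\cup S_{i+1}$, the choice $A_i=C_{h_i}\cap S_i$ gives a closed walk of length at most $\sum_i x^*(\delta(S_i))-p$.

A shortest odd closed walk thus gives a most violated inequality if its length is less than 1, and otherwise none is violated. It is found by an all-pairs shortest path computation on two parity copies of the at most $2^sm$ vertices.

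(ii) We use a disjunction in the sense of Balas (1979). Let
$$R_h:=\operatorname{conv}\bigcup_{v\in C_h}\{x\in R:y_v=1\}\supseteq P^=.$$
We can optimize over each of these faces of $R$ in polynomial time, and hence separate over every $R_h$.

It remains to show that (2.8) is valid for $R_h$ when $C_h\subseteq S_p\cup S_1$. Let $x\in R$ have $y_v=1$ with $v\in C_h$, and assume by symmetry that $v\in S_1$. By (3.1), $S_1$ contributes at least 2 to the left-hand side. So does each of the pairs $(S_2,S_3),\dots,(S_{p-1},S_p)$. The total is at least $p+1$. ∎

## 4. QUALITY OF THE LOWER BOUNDS

We now compare the earlier and the new inequalities in the worst case, as Goemans (1995) did for classes of TSP inequalities.

### 4.1. Subtour Elimination and Comb Inequalities

Set covering instances on a star are a standard source of hard examples for group connectivity problems; see Garg et al. (2000). We show that neither the degree equations nor the generalized combs remove the gap that these instances cause.

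**Theorem 4.1.** *For all integers $p>s\ge2$, there is a metric instance, with clusters of size at most $s$ and optimal value $2(p-s+1)$, in which a point of cost $2p/s$ satisfies (1.1), all GSECs, and all generalized comb inequalities. A single facet (2.7) raises the bound to the optimal value.*

The ratio tends to $s$ as $p$ grows, and so is unbounded. For $s=2$ and $p=3$ it is $4/3$, and the facet is an odd-cycle inequality.

**Proof.** Let $q$ be large, and let $S_0$ consist of $q$ single-node clusters. For each $s$-subset $I$ of $\{1,\dots,p\}$, create $q$ clusters, each with one node in $S_i$ for every $i\in I$. Take the left-hand side of (2.7) as the cost function. It is metric, and the optimal value is $2(p-s+1)$ by Corollary 2.2.

Give value 1 to the edges of a cycle through $S_0$. For each $i\ge1$, lower a different edge of this cycle to $1-1/s$, and join its ends by a path of value $1/s$ through all of $S_i$. This point satisfies (1.1), costs $2p/s$, and has $y_v=1/s$ outside $S_0$.

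Put $\omega(S):=\max_h y(C_h\cap S)$. A cut that splits $S_0$ has value at least 2. If $S\cap S_0=\emptyset$, each $S_i$ met by $S$ contributes at least $2/s$ to $x(\delta(S))$, so $x(\delta(S))\ge2\omega(S)$. Hence $x(\delta(S))\ge2\min\{\omega(S),\omega(N\setminus S)\}$ for every $S$, which implies all GSECs.

Let $x$ be the average of these points over all orders of the nodes within each class. It retains the above properties. Below, $o(1)$ refers to $q\to\infty$ with $p$ and $s$ fixed. An edge $[u,v]$ inside a class $V$ has value $(2-o(1))y_v/|V|$. The edges between $S_0$ and $S_i$ have equal values, with total $2/s$.

Consider a coloring of $N$ with three colors in which the edges joining different colors have total value $\kappa<4$. In each class choose a most frequent color as its *main* color, and call the nodes of other colors *deviant*. Each deviant node contributes at least $(2-o(1))/(3s)$ to $\kappa$, so a class has at most $7s$ deviant nodes.

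Let $L,L'$ be the node sets of the two colors other than the main color of $S_0$. We claim that
$$\kappa\ge2\omega(L)+2\omega(L')-o(1).\tag{4.1}$$
Take clusters $C,C'$ attaining $\omega(L),\omega(L')$, and let $v\in(C\cap L)\cup(C'\cap L')$. If $v$ is deviant, charge to it its edges to the nondeviant nodes of its class. Otherwise $v\in S_i$ for some $i\ge1$, and we charge the edges between the nondeviant nodes of $S_i$ and those of $S_0$. Each node is charged $(2-o(1))y_v$, and all charged edges join different colors. No edge is charged twice, since a cluster has at most one node in each class. This proves (4.1). Choose $q$ so that the error is at most $\varepsilon:=2/(3s)$.

Given a comb, color $N$ by $T_j\cap H$, $T_j\setminus H$ and $N\setminus T_j$, and let $\kappa_j$ be the value of the edges joining different colors. The left-hand side of (1.4) is at least $\sum_j\kappa_j$. With
$$\Delta_j:=\kappa_j-2\omega(T_j\cap H)-2\omega(T_j\setminus H),$$
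it therefore suffices to prove $\sum_j\Delta_j\ge1-t$.

We have $\Delta_j\ge-\varepsilon$ if $\kappa_j\ge4$, or if the main color of $S_0$ is that of $N\setminus T_j$. Otherwise $T_j$ contains all but at most $7s$ nodes of $S_0$, which is possible for at most one tooth. For that tooth, (4.1) and $\omega(N\setminus T_j)\ge1/s$ give $\Delta_j\ge-2+2/s-\varepsilon$. Since $t\ge3$,
$$\sum_j\Delta_j\ge-2+3\varepsilon-t\varepsilon\ge1-t.\qquad∎$$

### 4.2. Partition Inequalities

The next theorem shows that restricting attention to thick partitions loses only a constant factor on any metric instance. We have not tried to optimize the constant.

**Theorem 4.2.** *Let $c$ be metric, with optimal tour cost $z$. If $x$ satisfies (1.1), the fan inequalities (1.3), and all the facet-defining inequalities given by Theorem 2.1, then $z\le36000\,cx$.*

**Proof.** We construct a thick partition and a metric on its classes. The cost of $x$ in this metric is $O(cx)$, and a shortest feasible walk can be turned into a tour.

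By adding a positive constant to all costs and passing to the limit, we may assume $c>0$. Replacing $c_e$ by $\min\{c_e,z\}$ preserves the metric property and the optimal value, and does not increase $cx$. So assume also $c\le z$. Write $\ell:=cx$ and $c_{vv}:=0$.

Let $r_v>0$ be the least radius at which the closed ball around $v$ meets three clusters. The nodes at distance less than $r_v$ from $v$ lie in $C_{h(v)}$ and at most one other cluster. By (1.1) and (1.3), the edges at $v$ of cost at least $r_v$ have total value at least $y_v$. Hence
$$\sum_v r_vy_v\le2\ell.\tag{4.2}$$

Let $\prec$ order the nodes by nondecreasing $r_v$. The partition is built as follows. Step 1 is the familiar greedy filtering for location problems (see Lin and Vitter 1992).

**procedure** THICK_PARTITION;
**input:** $c$, $y$, $r$ and $\prec$;
**output:** a partition $\mathcal V$, with a *site* in each class;
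**begin**

1. In increasing order, make $v$ a *center* if no earlier center is within distance $2r_v$. For every node $v$, let $g(v)$ be a nearest center. The *core* of a center $g$ consists of $g$ and two nodes within distance $r_g$, in three distinct clusters.
2. In increasing order, *discard* each noncore node $v$ for which an earlier kept node of its cluster is within distance $40r_v$, and call one such node its *proxy*. Keep all other nodes. For a kept node $w$, let $\bar y_w$ be $y_w$ plus the $y$-values of the nodes with proxy $w$. Let $U$ be the set of kept noncore nodes.
3. In decreasing order, process each $v\in U$ that is not yet in a triple:
   - let $M_v$ be the set of nodes $w\prec v$ of $U$, not yet in a triple, with $c_{vw}\le10r_v$;
   - let $u$ minimize $\bar y$ over $M_v$, and put $M'_v:=M_v\setminus C_{h(u)}$ (if $M_v=\emptyset$, put $M'_v:=\emptyset$);
   - put $M''_v:=\{w\in M'_v:c_{vw}\le5r_v\}$;
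   - **if** $r(M''_v)<r_v/2$ **then** call $v$ *free*;
   - **else** let $u'$ minimize $\bar y$ over $M'_v$, form the *triple* $\{v,u,u'\}$ with *head* $v$, and put $\theta_v:=\bar y_{u'}$.
4. For each center $g$, form a class with site $g$ from its core and the free nodes $v$ with $g(v)=g$. Make each triple a class, with its head as site. Add each discarded node to the class of its proxy.

**end.**

*Properties of the partition.* For every $v$,
$$c_{v\,g(v)}\le2r_v,\qquad r_{g(v)}\le r_v+c_{v\,g(v)}\le3r_v.\tag{4.3}$$
Two centers $g,g'$ are more than $2\max\{r_g,r_{g'}\}$ apart. So every node $v$ in the core of $g$ has $g(v)=g$, and the cores are disjoint. By Step 2, $M_v$ contains no node of $C_{h(v)}$. Each triple therefore meets three clusters, and $\mathcal V$ is thick. A proxy precedes the nodes it replaces, so $\sum_w r_w\bar y_w\le2\ell$.

Suppose some $v\in U$ has $r_v\ge z/40$. Since $c\le z$, Step 2 shows that $v$ is the first node of its cluster. Then (4.2) gives $z\le80\ell$, and we are done. From now on we assume
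$$r_v<z/40\quad\text{for all }v\in U.\tag{4.4}$$

*The cost of the triples.* We claim that
$$\sum_{v\text{ a head}}\theta_vr_v\le20\ell.\tag{4.5}$$
Heads with $\theta_v\le2\bar y_v$ contribute at most $4\ell$. Call the other heads *light*.

Fix $w\in U$, and let $v_1\succ\dots\succ v_k$ be the light heads with $w\in M''_{v_i}$. Then $\theta_{v_i}\le\bar y_w$. For $i<j$ we have $c_{v_iv_j}\le10r_{v_i}$, so $v_j\in M_{v_i}$. In particular, these heads lie in distinct clusters. For $i\le k-2$, at least one of $v_{i+1},v_{i+2}$ therefore lies in $M'_{v_i}$, and
$$\theta_{v_i}\le\max\{\bar y_{v_{i+1}},\bar y_{v_{i+2}}\}\le\tfrac12\max\{\theta_{v_{i+1}},\theta_{v_{i+2}}\}.$$
It follows that $\sum_i\theta_{v_i}\le4\bar y_w$. Every head satisfies $r_v\le2r(M''_v)$, so
$$\sum_{v\text{ light}}\theta_vr_v\le2\sum_{v\text{ light}}\ \sum_{w\in M''_v}\theta_vr_w\le8\sum_w r_w\bar y_w\le16\ell.$$
This proves (4.5).

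*A short walk.* Let $g_i$ be the site of $V_i$, and put $\rho_i:=r_{g_i}$. Define the metric
$$a_{ij}:=c_{g_ig_j}+\rho_i+\rho_j\qquad(i\ne j).$$
For $v\in V_i$ let $f_v:=c_{vg_i}+\rho_i$, so that $\hat a_{uv}\le c_{uv}+f_u+f_v$.

By (4.3), $f_v\le5r_v$ for core and free nodes, and the same clearly holds for heads. The two other members of a triple with head $v$ have $f\le11r_v$ and $\bar y\le\theta_v$. For a discarded node $v$, the value $f_v$ exceeds that of its proxy by at most $40r_v$. Therefore
$$\sum_v f_vy_v\le5\cdot2\ell+22\cdot20\ell+40\cdot2\ell=530\ell,$$
and $\hat ax\le\ell+2\cdot530\ell=1061\ell$.

The polyhedron $Q(\mathcal V)$ is described by nonnegativity and its facets with positive right-hand side. By Theorem 2.1 and our hypothesis, it contains the vector $(x(V_i:V_j))_{i<j}$. Hence some feasible walk $\Gamma$ satisfies
$$aX(\Gamma)\le1061\ell.\tag{4.6}$$
(This is trivial if there is only one class.) By shortcutting, we may assume that $\Gamma$ visits no class twice. Let $L$ be the $c$-length of the corresponding closed walk through the sites.

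*From the walk to a tour.* From each cluster choose a kept node in a class visited by $\Gamma$. This is possible because a proxy has the same class and cluster as the nodes it replaces. Let $\Phi$ be the set of chosen free nodes. We claim that
$$r(\Phi)\le4(L+z/40).\tag{4.7}$$

Place the visited sites, in order, on a circle of circumference $L+z/40$, so that the arc between consecutive sites is at least their distance. For $v\in\Phi$, let $I_v$ be the clockwise arc of length $r_v$ starting at $g(v)$. It fits on the circle by (4.4).

Suppose $w\in\Phi$, $w\prec v$, and $I_w$ meets $I_v$. Then $c_{g(v)g(w)}\le r_v$, and $c_{vw}\le5r_v$ by (4.3). Free nodes never enter a triple, so $w\in M_v$. As $\Phi$ has at most one node in each cluster, all such $w$, with at most one exception, lie in $M''_v$.

Since $v$ is free, $r(M''_v)<r_v/2$. So the points of $I_v$ lying in at most one arc $I_w$ with $w\prec v$ have measure at least $r_v/2$. A point of the circle has this property for at most two nodes $v$. This proves (4.7).

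Now visit each chosen node by a round trip from the site of its class, and shortcut the result to an E-tour. By (4.3) and (4.7), the trips to free nodes cost at most $16L+0.4z$. The other trips in class $i$ cost at most $40\rho_i$, and at most $4\rho_i$ if its site is a center.

If $\Gamma$ had only one visit, its class would contain kept nodes of all $m\ge5$ clusters. It would then be the class of a center and contain a free node, so $\rho_i<3z/40$ by (4.3) and (4.4). Since $L=0$, we would get $z\le0.7z$, a contradiction.

Thus $\Gamma$ has at least two visits, and $aX(\Gamma)=L+2\sum_{i\in\Gamma}\rho_i$. We obtain
$$z\le17L+40\sum_{i\in\Gamma}\rho_i+0.4z\le20\,aX(\Gamma)+0.4z.$$
By (4.6), $z\le36000\,\ell$. ∎
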